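# A One-Separation Proof of Robust Strong Duality in Convex Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Goberna, López and Volle characterized strong duality between a feasible robust convex program and five dual problems by closedness and convexity conditions along a vertical line. We prove their theorem with a single application of the strict separation theorem, which serves all five duals. No biconjugation theorem, conjugate calculus or Farkas lemma is needed. The decision space is locally convex, the objective is proper, convex and lower semicontinuous, and the constraints, arbitrary in number, are real-valued, convex and lower semicontinuous. Under the original continuity assumptions, and with the classical sum rule, we also recover the characterization of uniform strong duality by moment cones.

**Keywords** Robust convex optimization · strong duality · affine minorants · strict separation · moment cones.

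**AMS subject classification** 90C25, 46N10, 90C46

## 1 Introduction

The main theorem of Dinh, Goberna, López and Volle [1, Theorem 4.1] concerns five duals of the robust counterpart of an uncertain convex program. Each dual determines a subset of $X^*\times\mathbb R$, where $X$ is the decision space. The theorem says that strong duality holds under the linear perturbation $x^*$ exactly when this set and its weak\*-closed convex hull agree on the line $\{x^*\}\times\mathbb R$.

The difficulty lies in identifying that closed convex hull. The earlier arguments apply the biconjugation theorem twice, first on $X$ and then on $X^*$. Here we separate a product of epigraphs from a polytope lying on the diagonal. The separating functional supplies the multipliers and the affine minorants together, and a large polytope forces the required weak\* approximation.

This proves the whole theorem, and with it the strong and stable duality theorems [1, Theorems 4.2 and 4.3]. Lower semicontinuity of the real-valued constraints replaces all the continuity hypotheses made there.

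## 2 Background

Let $X$ be a real locally convex Hausdorff topological vector space (lcHtvs) with dual $X^*$. Let $T$ be a non-empty index set and $U_t$, $t\in T$, non-empty uncertainty sets. Put
$$U:=\prod_{t\in T}U_t,\qquad \mathfrak U:=\{(t,v):t\in T,\ v\in U_t\}.$$
For $x^*\in X^*$, the robust problem under study is
$$(RP_{x^*})\qquad \inf_{x\in X}\ \{f(x)-\langle x^*,x\rangle\quad\text{s.t. } g_t(x,v)\le 0,\ \forall (t,v)\in\mathfrak U\}.$$
Denote its feasible set by $F$, and set $p:=f+i_F$, where $i_F$ equals $0$ on $F$ and $+\infty$ elsewhere.

Each dual in [1] comes from a family of Lagrangians $L$, and its associated set $\mathcal A$ is the union of the epigraphs of their conjugates. The key identity is
$$\operatorname{cl}\operatorname{conv}\mathcal A=\operatorname{epi}p^*.\tag{1}$$

The shortest earlier route to (1) that we know is the abstract one summarized in [4, Section 3], where [2,3] are among the sources given. For the present data it runs as follows. One introduces $\varphi:=\inf_L L^*$ and obtains $\varphi^*=p$ from $L^{**}=L$. One then obtains (1) from $\operatorname{epi}\varphi^{**}=\operatorname{cl}\operatorname{conv}\operatorname{epi}\varphi$. The same two steps give the classical formula for the conjugate of a supremum; see [5, Lemma 3.1(a)]. This derivation is brief because the work is inside the two uses of biconjugation. Each rests on separation, with an additional argument for vertical hyperplanes, and the second also needs the dual of $(X^*,w^*)$. Table 1 compares the approaches.

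**Table 1**

| Argument | Auxiliary functions on $X^*$ | Tools leading to (1) |
|---|---|---|
| [1] | five | comparison of the five dual values; biconjugation on $X$ and on $X^*$ |
| abstract route [4,5] | one | biconjugation on $X$ and on $X^*$ |
| this paper | none | one strict separation |

Several ingredients below are borrowed. Reading the epigraph of a conjugate as a set of affine minorants is standard [6, Section 12]. So is replacing an intersection by a product and its diagonal (see, e.g., [7]). The extraction of finitely many multipliers from a convex system with no solution in a compact convex set goes back to Bohnenblust, Karlin and Shapley [8]; see also Fan, Glicksberg and Hoffman [9]. The final comparison of two sets along a vertical line is the one made in [1].

The statement of our Proposition 4.1 is a case of the classical supremum formula, and the weakening of the continuity hypotheses could also be obtained by the abstract route. Our contribution is the direct proof of Proposition 4.1, which we have not seen elsewhere, and its application to one family of single-constraint Lagrangians that lies below all five duals.

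Section 3 defines the duals. Section 4 proves the main theorem. Section 5, which is not needed for that proof, deduces the moment cone version.

## 3 Preliminaries

Let $\Gamma(X)$ be the class of proper, convex, lower semicontinuous (lsc) functions on $X$. Our standing assumptions are
$$\begin{cases} f\in\Gamma(X),\\ g_t(\cdot,v):X\to\mathbb R\text{ is convex and lsc},\ \forall (t,v)\in\mathfrak U,\\ F\cap\operatorname{dom}f\neq\emptyset.\end{cases}\tag{2}$$
These are the standing assumptions of [1], except that the constraints need not be continuous.

We identify $(x^*,r)\in X^*\times\mathbb R$ with the continuous affine function $\langle x^*,\cdot\rangle-r$. This identification is linear, and it turns the product of the weak\* topology and the usual topology of $\mathbb R$ into the topology of pointwise convergence. All closures in $X^*\times\mathbb R$ refer to this topology. For $\psi:X\to\mathbb R\cup\{+\infty\}$, let
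$$E(\psi):=\{a\in X^*\times\mathbb R: a\le\psi\text{ on }X\}.$$
This set is closed and convex. It equals $\operatorname{epi}\psi^*$, by the definition $\psi^*(x^*):=\sup_X(x^*-\psi)$.

A set $A$ is *closed regarding* $V$ if $(\operatorname{cl}A)\cap V=A\cap V$ [10]. It is *closed and convex regarding* $V$ if $(\operatorname{cl}\operatorname{conv}A)\cap V=A\cap V$ [11].

The only theorem quoted before Section 5 is the following one [12, Theorem 3.4(b)].

**Strict separation theorem** *If $Q$ and $C$ are disjoint non-empty convex subsets of a lcHtvs, with $Q$ compact and $C$ closed, then $\sup_Q\ell<\inf_C\ell$ for some continuous linear functional $\ell$.*

We apply it in a product of lcHtvs. There $\ell$ depends on finitely many coordinates only: it is bounded on a basic neighborhood of the origin, so it vanishes on every subspace contained in that neighborhood.

To define the duals, put, for $t\in T$ and $u\in U$,
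$$h_t:=\sup_{v\in U_t}g_t(\cdot,v),\qquad k_u:=\sup_{t\in T}g_t(\cdot,u_t),\qquad F_u:=\{x\in X:k_u(x)\le0\}.$$
For a set $\Psi$ of functions, let $\operatorname{pos}\Psi$ consist of all finite linear combinations of members of $\Psi$ with positive coefficients, including the empty sum $0$. Consider the five families of penalty terms
$$\begin{aligned}
\mathcal P_O&:=\bigcup_{u\in U}\operatorname{pos}\{g_t(\cdot,u_t):t\in T\}, &\qquad \mathcal P_C&:=\operatorname{pos}\{g_t(\cdot,v):(t,v)\in\mathfrak U\},\\
\mathcal P_{L_h}&:=\operatorname{pos}\{h_t:t\in T\}, & \mathcal P_{L_k}&:=\operatorname{pos}\{k_u:u\in U\},\\
\mathcal P_W&:=\{i_{F_u}:u\in U\}.
\end{aligned}$$
For $i\in\{O,C,W,L_h,L_k\}$, the dual problem of [1] and its associated set are
$$(RD^i_{x^*})\qquad\sup_{\pi\in\mathcal P_i}\ \inf_X\,(f+\pi-x^*),\qquad\qquad \mathcal A_i:=\bigcup_{\pi\in\mathcal P_i}E(f+\pi).$$
These are the optimistic ($O$), classical ($C$), worst-value ($W$) and Lagrangian ($L_h$, $L_k$) duals.

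**Definition 3.1** *$(RD^i)$-robust strong duality holds at $x^*$* if $\inf(RP_{x^*})=\max(RD^i_{x^*})$, the common value $-\infty$ being allowed. It holds *stably* if it holds at every $x^*\in X^*$.

The next proposition contains all that the proof needs to know about the individual duals.

**Proposition 3.1** *Assume (2), and let $i\in\{O,C,W,L_h,L_k\}$. Then*
$$E\big(f+s\,g_t(\cdot,v)\big)\subset\mathcal A_i\subset E(p),\qquad\forall s>0,\ \forall(t,v)\in\mathfrak U.\tag{3}$$
*Moreover, $\mathcal A_i$ is convex for $i\in\{C,L_h,L_k\}$.*

*Proof* Choose $u\in U$ with $u_t=v$. The function $s\,g_t(\cdot,v)$ belongs to $\mathcal P_O$ and $\mathcal P_C$, and it lies below $i_{F_u}$, $s\,h_t$ and $s\,k_u$. This gives the first inclusion. The second holds because every $\pi\in\mathcal P_i$ is non-positive on $F$.

If $a\le f+\pi$, $a'\le f+\pi'$ and $0<\theta<1$, then
$$\theta a+(1-\theta)a'\le f+\theta\pi+(1-\theta)\pi'.$$
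For $i\in\{C,L_h,L_k\}$, the family $\mathcal P_i$ contains $\theta\pi+(1-\theta)\pi'$ whenever it contains $\pi$ and $\pi'$. Hence $\mathcal A_i$ is convex. □

## 4 The Main Results

The idea of the next proof is that an affine function which is positive on a large symmetric set, and has a bounded value at the center, must have a small slope.

**Proposition 4.1** *Let $(\psi_j)_{j\in J}$ be a non-empty family in $\Gamma(X)$ with a common domain $D$, and suppose that $q:=\sup_{j}\psi_j$ is finite at some point. Then*
$$E(q)=\operatorname{cl}B,\qquad\text{where } B:=\operatorname{conv}\bigcup_{j\in J}E(\psi_j).$$

*Proof* The closed convex set $E(q)$ contains each $E(\psi_j)$, so it contains $\operatorname{cl}B$. Conversely, each $a\in E(q)$ is the limit of $a-\frac1n$, so it suffices to show that $a\in\operatorname{cl}B$ when $a<q$ everywhere. After subtracting $a$ from all the $\psi_j$ and translating the variable, we may assume
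$$a=0,\qquad q>0\text{ on }X,\qquad q(0)<+\infty.$$
Given a non-empty finite set $S\subset X$ and $\varepsilon>0$, we must find an element of $B$ whose absolute value is less than $\varepsilon$ on $S$. Put
$$N:=q(0)/\varepsilon,\qquad K:=\operatorname{conv}\{\pm Nx:x\in S\}.$$

Since $q>0$, the compact convex set $\{(z,0)_{j\in J}:z\in K\}$ does not meet the non-empty closed convex set $\prod_{j\in J}\operatorname{epi}\psi_j$ in $(X\times\mathbb R)^J$. Separate them strictly by a functional $\sum_{j\in I}(\lambda_jr_j-\langle x_j^*,x_j\rangle)$, with $I\subset J$ finite. This gives
$$-\sum_{j\in I}\langle x_j^*,z\rangle<\sum_{j\in I}\gamma_j,\quad\forall z\in K,\qquad\text{where }\gamma_j:=\inf_{(x,r)\in\operatorname{epi}\psi_j}\big(\lambda_jr-\langle x_j^*,x\rangle\big).$$
Each $\gamma_j$ is therefore finite, and letting $r\to+\infty$ shows that $\lambda_j\ge0$. The affine functions $b_j:=\langle x_j^*,\cdot\rangle+\gamma_j$ satisfy
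$$b_j\le\lambda_j\psi_j\ \text{ on }D,\qquad b:=\sum_{j\in I}b_j>0\ \text{ on }K.\tag{4}$$

Evaluating at $0\in K\cap D$ gives $0<b(0)\le q(0)\sum_{j\in I}\lambda_j$. We may thus rescale the functional so that $\sum_{j\in I}\lambda_j=1$. If some $\lambda_j=0$, then $b_j\le0$ on $D$; adding $b_j$ to a term $b_m$ with $\lambda_m>0$ and deleting $j$ from $I$ preserves $b$ and (4). So we may take all $\lambda_j>0$. Then $b_j/\lambda_j\in E(\psi_j)$ and, since $b(0)>0$, the linear part of $b$ satisfies
$$y^*:=b-b(0)=\sum_{j\in I}\lambda_j\Big(\frac{b_j}{\lambda_j}-b(0)\Big)\in B.$$
For $x\in S$, the inequalities $b(\pm Nx)>0$ give $N|\langle y^*,x\rangle|<b(0)\le q(0)=N\varepsilon$. Hence $y^*$ is the required element. □

**Theorem 4.1 (Robust strong duality at a point)** *Assume (2), and let $i\in\{O,C,W,L_h,L_k\}$ and $x^*\in X^*$. Then $(RD^i)$-robust strong duality holds at $x^*$ if and only if $\mathcal A_i$ is $w^*$-closed and convex regarding $\{x^*\}\times\mathbb R$. For $i\in\{C,L_h,L_k\}$, this is equivalent to $\mathcal A_i$ being $w^*$-closed regarding $\{x^*\}\times\mathbb R$.*

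*Proof* The functions $f+s\,g_t(\cdot,v)$, with $s>0$ and $(t,v)\in\mathfrak U$, belong to $\Gamma(X)$ and have the common domain $\operatorname{dom}f$. Their supremum is $p$, which is finite at some point by (2). Proposition 4.1 and (3) yield
$$\operatorname{cl}\operatorname{conv}\mathcal A_i=E(p).\tag{5}$$

Put $\alpha:=\inf_X(p-x^*)$ and $\alpha_\pi:=\inf_X(f+\pi-x^*)$ for $\pi\in\mathcal P_i$, so that $\alpha_\pi\le\alpha<+\infty$. The line $\{x^*\}\times\mathbb R$ consists of the affine functions $x^*+c$, $c\in\mathbb R$, and
$$x^*+c\in E(p)\iff c\le\alpha,\qquad\quad x^*+c\in\mathcal A_i\iff c\le\alpha_\pi\text{ for some }\pi\in\mathcal P_i.$$
These two conditions describe the same real numbers $c$ exactly when some $\alpha_\pi$ equals $\alpha$. (For necessity, take $c=\alpha$ if $\alpha$ is finite; if $\alpha=-\infty$, every $\alpha_\pi$ equals $\alpha$.) In view of (5), this is the first assertion. The second follows from the convexity statement in Proposition 3.1. □

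The case $x^*=0$ is [1, Theorem 4.2]. Since the vertical lines cover $X^*\times\mathbb R$, we also obtain [1, Theorem 4.3].

**Theorem 4.2 (Stable strong duality)** *Under (2), $(RD^i)$-robust strong duality holds stably if and only if $\mathcal A_i$ is $w^*$-closed and convex. For $i\in\{C,L_h,L_k\}$, this amounts to $w^*$-closedness.*

In [1], the cases $L_h$ and $L_k$ are stated for real-valued continuous $h_t$ and $k_u$, respectively. The following example lies outside that hypothesis for $L_h$.

**Example 4.1** Let $X=\mathbb R$, $T=\{1\}$, $U_1=[0,+\infty[$ and $g_1(x,v)=vx$. Let $f(x)=-\sqrt x$ for $x\ge0$, and $f(x)=+\infty$ otherwise. Then $h_1=i_{]-\infty,0]}$ and $f+h_1=p=i_{\{0\}}$, so
$$\mathcal A_{L_h}=E(p)=\mathbb R\times[0,+\infty[.$$
For $\lambda\geq 0$, the conjugate of $x\mapsto f(x)+\lambda x$ at $x^*$ equals $1/(4(\lambda-x^*))$ if $x^*<\lambda$, and $+\infty$ otherwise. Hence $\mathcal A_O=\mathbb R\times\,]0,+\infty[$. By Theorem 4.1, strong duality holds at every $x^*$ for the dual $L_h$, and at no $x^*$ for the optimistic dual.

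## 5 Uniformly Robust Strong Duality

We now deduce [1, Theorem 5.1] under its original hypotheses. Fix $i\in\{O,C,W,L_h,L_k\}$ and assume:

**(H)** $F\ne\emptyset$, and all the $g_t(\cdot,v)$ are real-valued, convex and continuous. If $i=L_h$, so are all the $h_t$. If $i=L_k$, so are all the $k_u$.

This section uses one more classical result, the Moreau–Rockafellar sum rule [13, Theorem 2.8.7]. If $\psi$ and $\chi$ are proper convex functions on $X$, and one of them is finite and continuous at a point of the domain of the other, then
$$E(\psi+\chi)=E(\psi)+E(\chi).\tag{6}$$

Write $E_{t,v}:=E(g_t(\cdot,v))$. For $A\subset X^*\times\mathbb R$, put $\operatorname{cone}A:=\mathbb R_+A$ and $\kappa(A):=\operatorname{conv}\operatorname{cone}(\{(0,1)\}\cup A)$. The moment cones of [1] are
$$\begin{gathered}
M_O:=\bigcup_{u\in U}\kappa\Big(\bigcup_{t\in T}E_{t,u_t}\Big),\qquad M_C:=\kappa\Big(\bigcup_{(t,v)\in\mathfrak U}E_{t,v}\Big),\qquad M_W:=\bigcup_{u\in U}\operatorname{cl}\operatorname{conv}\operatorname{cone}\bigcup_{t\in T}E_{t,u_t},\\
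M_{L_h}:=\kappa\Big(\bigcup_{t\in T}\operatorname{cl}\operatorname{conv}\bigcup_{v\in U_t}E_{t,v}\Big),\qquad M_{L_k}:=\kappa\Big(\bigcup_{u\in U}\operatorname{cl}\operatorname{conv}\bigcup_{t\in T}E_{t,u_t}\Big).
\end{gathered}$$

**Proposition 5.1** *Under (H), $M_i=\bigcup_{\pi\in\mathcal P_i}E(\pi)$. In other words, $M_i$ is the set $\mathcal A_i$ for the objective $f=0$.*

*Proof* We have $E(0)=\mathbb R_+(0,1)$ and $E(s\psi)=sE(\psi)$ for $s>0$. Since each $E(\psi)$ is convex, (6) gives
$$\kappa\Big(\bigcup_{\psi\in\Psi}E(\psi)\Big)=\bigcup_{\pi\in\operatorname{pos}\Psi}E(\pi)$$
for every set $\Psi$ of real-valued continuous convex functions. This settles $i=O$ and $i=C$. It also settles $i=L_h$ and $i=L_k$, because Proposition 4.1 identifies the inner closed convex hulls with $E(h_t)$ and $E(k_u)$.

For $i=W$, fix $u\in U$ and apply Proposition 4.1 to the functions $s\,g_t(\cdot,u_t)$, $s>0$, $t\in T$, whose supremum is $i_{F_u}$. Since $E(i_{F_u})$ contains the origin, we get $E(i_{F_u})=\operatorname{cl}\operatorname{conv}\operatorname{cone}\bigcup_{t\in T}E_{t,u_t}$. □

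**Theorem 5.1 (Uniform robust strong duality)** *Under (H), the following are equivalent:*

*(i) $M_i$ is $w^*$-closed and convex (for $i\in\{C,L_h,L_k\}$, convexity is automatic).*

*(ii) $\inf(RP_0)=\max(RD^i_0)$ for every continuous linear objective $f$.*

*(iii) $\inf(RP_0)=\max(RD^i_0)$ for every $f\in\Gamma(X)$ that is finite and continuous at some point of $F$.*

*Proof* By Proposition 5.1, [(i) ⇔ (ii)] is Theorem 4.2 for the zero objective. The implication [(iii) ⇒ (ii)] is immediate.

[(i) ⇒ (iii)] For the zero objective, (5) and (i) give $M_i=E(i_F)$. If $f$ is as in (iii), then (6) and Proposition 5.1 yield
$$E(p)=E(f)+M_i=\bigcup_{\pi\in\mathcal P_i}\big(E(f)+E(\pi)\big)\subset\mathcal A_i\subset E(p).$$
So $\mathcal A_i$ is closed and convex, and Theorem 4.1 applies. □

## 6 Conclusions

Under (2), the characterization of robust strong duality for all five duals follows from the elementary inclusions (3) and one strict separation. The feasible point does two jobs in that separation: it prevents the multipliers from all vanishing, and it bounds the slope of the resulting affine function. Continuity of the data and the sum rule enter only in the passage to moment cones and uniform duality.
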